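# The Number of Affine Constraints Needed to Replace Quadratic Constraints in Linear-quadratic Stochastic Stackelberg Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leader of a linear-quadratic stochastic Stackelberg differential game faces $k$ convex quadratic constraints. We ask how many affine constraints reproduce the equilibrium within $\varepsilon$, simultaneously for all initial states in a compact subset of $\mathbb R^n$. Uniform convexity of both players' problems and the Slater condition are assumed throughout. Let $d=\min\{n,k\}$. If $d\ge2$ and the constraints are coercive with linearly independent active gradients, then $O(\log^d(1/\varepsilon))$ affine constraints suffice. For every such $n$ and $k$, an explicit game shows that this order cannot be lowered. Without these two regularity conditions, $O(\log^{d+1}(1/\varepsilon))$ suffice, and $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ suffice when $k=1$. If the constraints are coercive and change the equilibrium at some interior initial state, then at least order $\log(1/\varepsilon)$ is necessary, while outer approximations, including those by tangent constraints, need exactly order $\varepsilon^{-n/2}$.

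## 1 Introduction

Let $W$ be a one-dimensional Brownian motion on a complete probability space, let $\mathcal F$ be its augmented natural filtration, and fix $0\le s<T$. We write $\mathcal U=\mathcal L^2_{\mathcal F}([s,T],\mathbb R^m)$ for the Hilbert space of square-integrable progressively measurable processes, and $\top$ for transposes and adjoints. The positive constants $K,c$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the game and on the set of initial states. They never depend on the accuracy $\varepsilon$, which is always taken sufficiently small.

The state satisfies

$$
dX=[AX+B_1u_1+B_2u_2]\,dt+CX\,dW(t),\qquad X(s)=\xi\in\mathbb R^n, \tag{1}
$$

with bounded progressively measurable coefficients. The leader (she) commits to $u_2\in\mathcal U$, and the follower (he) answers with $u_1\in\mathcal U$.

The Riccati approach to this linear-quadratic stochastic Stackelberg differential game (LQ-SSDG, for short) was developed by Yong [16]. Quadratic constraints in stochastic control were studied by Lim and Zhou [10]. Gou, Huang, Long and Kang treated affine constraints, first for one controller [6] and then for the leader of an LQ-SSDG [7]. Their motivation, in [6, Example 2.1] and [7, Example 1.1], is that a convex quadratic constraint is the intersection of its tangent constraints, so that a large finite number of them should describe it approximately. They give no error estimate. This leads to the question of the present paper: *how many affine constraints does it take?*

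The error cannot be measured between feasible sets. A nonempty subset of $\mathcal U$ defined by finitely many affine constraints contains a line, so its Hausdorff distance from any bounded set is infinite. For a single initial state, on the other hand, the tangent constraints at the equilibrium reproduce it exactly. We therefore ask for one system of affine constraints that reproduces the equilibrium for a whole compact set of initial states.

The closest earlier results are finite-dimensional. The polynomial rates for polyhedral approximation are due to Dudley [5] and to Bronshtein and Ivanov [4]. Pirani [11] recently gave exact counts of tangent cuts for quadratic functions. Ben-Tal and Nemirovski [1] showed that, with auxiliary variables, $O(q\log(1/\varepsilon))$ inequalities approximate a ball in $\mathbb R^q$. Ye and Xie [15] studied both kinds of approximation for the exponential cone. In our setting the equilibria may span infinitely many dimensions, of which $q\asymp\log^d(1/\varepsilon)$ can matter at accuracy $\varepsilon$. Truncation followed by [1] thus gives order $\log^{d+1}(1/\varepsilon)$, and we show that the last logarithm is unnecessary for regular games with $d\ge2$.

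Under uniform convexity and the Slater condition, we make three contributions.

- **The sharp order.** For $d\ge2$ and coercive constraints with independent active gradients, the worst-case number of affine constraints has exact order $\log^d(1/\varepsilon)$ (Theorem 4.1 and Example 5.1). For the single convex constraint of [7], order $\log(1/\varepsilon)\log\log(1/\varepsilon)$ suffices with no further assumption.
- **The price of tangent constraints.** For coercive constraints that change the equilibrium at an interior initial state, outer approximations need exactly order $\varepsilon^{-n/2}$ (Theorem 3.1). This part adapts the classical arguments of [4, 5].
- **The method.** We construct a multiscale nonnegative factorization of the squared distance on an analytic manifold in a Hilbert space (Proposition 4.1). We then convert it into constraints of exactly the form used in [7], without adding any variable to the game.

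Section 2 formulates the problem. Section 3 treats outer approximations, and Section 4 treats general affine constraints. Section 5 contains two examples that establish sharpness, and Section 6 concludes.

## 2 Preliminaries

The costs of the follower ($i=1$) and the leader ($i=2$) are

$$
J_i=\mathbb E\Big[\int_s^T\big(\langle D_iX,X\rangle+\langle E_iu_i,u_i\rangle\big)dt+\langle G_iX(T),X(T)\rangle\Big].
$$

The weights are bounded, symmetric and possibly indefinite. Running weights are progressively measurable and terminal weights are $\mathcal F_T$-measurable. We use the two convexity conditions of [7].

**(H1)** There is $\epsilon_1>0$ such that $J_1\ge\epsilon_1\|u_1\|_{\mathcal U}^2$ whenever $\xi=0$ and $u_2=0$.

Under (H1) the follower has a unique best response $u_1^*$. Both $u_1^*$ and the resulting state $X^*$ are bounded linear functions of $(\xi,u_2)$. Let $J(\xi,u_2)$ be the value of $J_2$ along this response.

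**(H2)** There is $\epsilon_2>0$ such that $J(0,u_2)\ge\epsilon_2\|u_2\|_{\mathcal U}^2$ for all $u_2$.

The leader must satisfy $\Theta_i\le a_i$ for $i=1,\dots,k$, where

$$
\Theta_i=\mathbb E\Big[\int_s^T\big(\langle\widetilde D_iX^*,X^*\rangle+\langle\widetilde E_{1,i}u_1^*,u_1^*\rangle+\langle\widetilde E_{2,i}u_2,u_2\rangle\big)dt+\langle\widetilde G_iX^*(T),X^*(T)\rangle\Big]
$$

has bounded positive semidefinite weights. Fix a nonempty compact set $\Xi\subset\mathbb R^n$ and assume the Slater condition.

**(A1)** For every $\xi\in\Xi$ there is $u_2$ with $\Theta_i<a_i$ for all $i$.

The quadratically constrained game then has a unique Stackelberg equilibrium $(\widehat u_1,\widehat u_2)$ for each $\xi\in\Xi$.

**Definition 2.1.** An *affine system* $P$ of size $l$ consists of $l$ constraints

$$
\mathbb E\Big[\int_s^T\big(\langle X^*,\alpha_j\rangle+\langle u_1^*,\beta_j\rangle+\langle u_2,\gamma_j\rangle\big)dt+\langle X^*(T),\delta_j\rangle\Big]\le b_j\quad(\text{or }=b_j), \tag{2}
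$$

whose square-integrable data do not depend on $\xi$. It is *outer* if, for every $\xi\in\Xi$, each $u_2$ satisfying the quadratic constraints satisfies $P$.

Let $(u_1^P,u_2^P)$ be the equilibrium when $P$ replaces the quadratic constraints, and put

$$
\operatorname{err}(P)=\sup_{\xi\in\Xi}\Big\{|J(\xi,u_2^P)-J(\xi,\widehat u_2)|+\|u_1^P-\widehat u_1\|_{\mathcal U}^2+\|u_2^P-\widehat u_2\|_{\mathcal U}^2\Big\}.
$$

If $P$ is infeasible for some $\xi\in\Xi$, we set $\operatorname{err}(P)=\infty$.

**Problem 2.1.** Find the order of $l(\varepsilon)$, the least size of an affine system with $\operatorname{err}(P)\le\varepsilon$, and of $l_{\rm out}(\varepsilon)$, the least size of such a system that is outer.

We first normalize the leader's problem. Let $\mathcal V$ be $\mathcal U$ with the equivalent Hilbert norm $\|v\|^2=J(0,v)$. Her unconstrained optimum $u_2^0(\xi)$ is linear in $\xi$. With $v=u_2-u_2^0(\xi)$ and $z=(\xi,v)$, we have

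$$
J=J(\xi,u_2^0(\xi))+\|v\|^2,\qquad \Theta_i=\|S_iz\|^2,\qquad S_iz=R_i\xi+M_iv.
$$

Here $R_i,M_i$ are bounded linear maps into a Hilbert space $\mathcal Y$, obtained from the square roots of the weights.

The left side of (2) is a bounded linear functional of $z$. Every such functional occurs, because $\gamma_j$ is arbitrary and (1) gives

$$
\xi=\mathbb E\Big[X^*(T)-\int_s^T(AX^*+B_1u_1^*+B_2u_2)\,dt\Big].
$$

The two equilibria correspond to the feasible points $\widehat v(\xi)$ and $v^P(\xi)$ of least norm. Since the follower's response is bounded and linear,

$$
\operatorname{err}(P)\asymp\sup_{\xi\in\Xi}\Big\{\big|\|v^P\|^2-\|\widehat v\|^2\big|+\|v^P-\widehat v\|^2\Big\}. \tag{3}
$$

Write $\widehat z(\xi)=(\xi,\widehat v(\xi))$ and $y_i(\xi)=S_i\widehat z(\xi)$. Under (A1), a feasible point is optimal if and only if it satisfies the KKT condition (see [3]): for some multiplier $\mu\in[0,\infty)^k$,

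$$
\widehat v+\sum_i\mu_iM_i^\top y_i=0,\qquad \mu_i(a_i-\|y_i\|^2)=0\quad(i=1,\dots,k). \tag{4}
$$

The first equation says that $\widehat z=\zeta(\mu,\xi):=(\xi,\Phi(\mu)\xi)$, where

$$
\Phi(\mu)=-H_\mu^{-1}\sum_i\mu_iM_i^\top R_i,\qquad H_\mu=I+\sum_i\mu_iM_i^\top M_i .
$$

The map $\Phi$ is real-analytic in a neighbourhood of $[0,\infty)^k$.

**Proposition 2.1.** *Under (H1), (H2) and (A1), the set $\mathcal Z$ of pairs $(\mu,\xi)$ with $\xi\in\Xi$ and $\mu$ a multiplier at $\xi$ is compact, and $\widehat v$ is bounded on $\Xi$.*

*Proof.* By compactness there are $\delta>0$ and finitely many points $\bar v$ such that every $\xi\in\Xi$ satisfies $\|S_i(\xi,\bar v)\|^2\le a_i-\delta$, for all $i$, with one of them. Since $\widehat v$ minimizes the Lagrangian, $\|\widehat v\|^2+\delta\sum_i\mu_i\le\|\bar v\|^2$. This gives the bounds. The set $\mathcal Z$ is closed, being defined by feasibility of $\zeta(\mu,\xi)$ and complementary slackness. ∎

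Fix a multiplier $\mu(\xi)$ for each $\xi\in\Xi$. For $\xi'\in\Xi$ define the affine function

$$
\ell_{\xi'}(z)=2\sum_i\mu_i(\xi')\big(a_i-\langle y_i(\xi'),S_iz\rangle\big).
$$

Its coefficients are bounded uniformly in $\xi'$. With $\psi(\xi')=2\sum_i\mu_i(\xi')R_i^\top y_i(\xi')$, condition (4) gives

$$
\ell_{\xi'}(\xi,v)=2\langle\widehat v(\xi'),v-\widehat v(\xi')\rangle-\langle\psi(\xi'),\xi-\xi'\rangle, \tag{5}
$$

$$
\ell_{\xi'}(\widehat z(\xi))=\sum_i\mu_i(\xi')\Big[\|y_i(\xi)-y_i(\xi')\|^2+\big(a_i-\|y_i(\xi)\|^2\big)\Big]\ge0. \tag{6}
$$

## 3 Outer Approximations

In this section we determine $l_{\rm out}$ and give a first lower bound for $l$. A *tangent constraint* has the form $\langle y,S_iz\rangle\le a_i$ with $y$ in the range of $S_i$ and $\|y\|^2=a_i$. Such constraints are outer and are of the kind proposed in [7, Example 1.1]. For the lower bounds we need two more conditions.

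**(A2)** There is $\epsilon_3>0$ such that $\Theta_i\ge\epsilon_3(|\xi|^2+\|u_2\|_{\mathcal U}^2)$ for all $i$, $\xi\in\mathbb R^n$ and $u_2\in\mathcal U$.

**(A3)** At some interior point of $\Xi$, the unconstrained equilibrium violates a quadratic constraint.

Condition (A2) holds if all $\widetilde D_i$ and $\widetilde E_{2,i}$ are uniformly positive definite, because for $u_2=0$ the map $\xi\mapsto X^*$ is injective on $\mathbb R^n$.

**Theorem 3.1.** *Under (H1), (H2) and (A1), $O(\varepsilon^{-n/2})$ tangent constraints give error at most $\varepsilon$. If (A2) and (A3) also hold, then*

$$
l_{\rm out}(\varepsilon)\asymp\varepsilon^{-n/2},\qquad l(\varepsilon)\ge\frac n4\log_2\frac1\varepsilon-K .
$$

*Proof.* *Upper bound.* By (5),

$$
\ell_{\xi'}(\xi,v)\ge0\ \Longrightarrow\ \|v\|^2\ge\|\widehat v(\xi')\|^2+\langle\psi(\xi'),\xi-\xi'\rangle. \tag{7}
$$

Since $\psi$ is bounded, we can select $O(\varepsilon^{-n/2})$ points $\xi'\in\Xi$ such that every $\xi\in\Xi$ satisfies $|\xi+\psi(\xi)-\xi'-\psi(\xi')|\le\sqrt\varepsilon$ for one of them. Let $P$ consist of the tangent constraints $\langle y_i(\xi'),S_iz\rangle\le a_i$ with $\xi'$ selected and $\mu_i(\xi')>0$.

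Apply (7) to $\ell_{\xi'}(\xi,v^P(\xi))\ge0$ and to $\ell_\xi(\widehat z(\xi'))\ge0$. This yields

$$
\|\widehat v(\xi)\|^2-\|v^P(\xi)\|^2\le\langle\psi(\xi)-\psi(\xi'),\xi-\xi'\rangle\le\varepsilon/4 .
$$

The point $v^P$ has least norm in a convex set containing $\widehat v$, so $\|\widehat v-v^P\|^2\le\|\widehat v\|^2-\|v^P\|^2$. Now use (3) and rescale $\varepsilon$.

*Consequences of (A2) and (A3).* By (A3) there are an index $i$ and a closed ball $\Xi_0\subset\Xi$ on which $\|R_i\xi\|\ge\sqrt{a_i}+c$. Hence $\|\widehat v\|\ge c_0>0$ on $\Xi_0$.

For $\xi,\xi'\in\Xi_0$, let $\bar z=(\bar\xi,\bar v)$ be the midpoint of $\widehat z(\xi)$ and $\widehat z(\xi')$. The parallelogram law and (A2) give $\|S_i\bar z\|^2\le a_i-\epsilon_3|\xi-\xi'|^2/4$ for all $i$. So there is $c_1>0$ such that

$$
(\bar\xi,\bar v+h)\ \text{satisfies the quadratic constraints whenever }\|h\|\le c_1|\xi-\xi'|^2. \tag{8}
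$$

*Lower bound for outer systems.* Let $P$ be outer with $\operatorname{err}(P)\le\varepsilon$. Discard the constraints that do not involve $v$. By (A1), none of the others is an equality. Write them as $\sigma_j(\xi,v)\ge0$, where $\sigma_j$ is affine and has $v$-gradient $-\rho_j$ with $\|\rho_j\|=1$.

The KKT condition for $P$ gives $v^P=-\sum_j\lambda_j\rho_j$, with $\lambda_j\ge0$ and $\lambda_j\sigma_j(\xi,v^P)=0$. For $\xi\in\Xi_0$ we obtain $\sum_j\lambda_j\ge\|v^P\|\ge c_0/2$ and

$$
\sum_j\lambda_j\sigma_j(\widehat z(\xi))=\langle v^P,\widehat v-v^P\rangle\le\tfrac12\big(\|\widehat v\|^2-\|v^P\|^2\big)\le\varepsilon/2 .
$$

Thus $\sigma_j(\widehat z(\xi))\le\varepsilon/c_0$ for some $j$. If the same $j$ serves for $\xi$ and $\xi'$, then (8) with $h=c_1|\xi-\xi'|^2\rho_j$ gives $c_1|\xi-\xi'|^2\le\sigma_j(\bar z)\le\varepsilon/c_0$. Each constraint therefore serves a set of diameter $O(\sqrt\varepsilon)$. These sets cover $\Xi_0$, so there are at least $c\varepsilon^{-n/2}$ constraints.

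*Lower bound for all systems.* Let $P$ have size $l$ and error at most $\varepsilon$. Divide $\Xi_0$ into at most $2^l$ classes according to which constraints are active at $v^P(\xi)$.

If $\xi,\xi'$ lie in one class, averaging their KKT conditions gives $v^P(\bar\xi)=\frac12(v^P(\xi)+v^P(\xi'))$. Hence $\|\widehat v(\bar\xi)-\bar v\|\lesssim\sqrt\varepsilon$. A nonzero point of least norm is not interior to the feasible set, so (8) forces $|\xi-\xi'|^2\lesssim\sqrt\varepsilon$. Therefore $2^l\gtrsim\varepsilon^{-n/4}$. ∎

## 4 General Affine Constraints

In this section we drop the requirement that $P$ be outer. By (6), the object to be approximated is a squared distance. For integers $N\ge1$ and $d\ge0$ put

$$
\Lambda_d(N)=\sum_{j=1}^N(N/j)^d .
$$

As $N\to\infty$, this has order $N$ if $d=0$, order $N\log N$ if $d=1$, and order $N^d$ if $d\ge2$. In the next definition and proposition, $d$ is any nonnegative integer.

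**Definition 4.1.** A bounded subset $\mathcal A$ of a Hilbert space has *type $d$* if, for every $R>0$, there is $K$ with the following property. For every $N\ge1$ there are at most $K\Lambda_d(N)$ functions $\varphi_j:\mathcal A\to[0,1]$ such that each function $y\mapsto\|y-w\|^2$ with $\|w\|\le R$ is uniformly within $K2^{-N}$ of a nonnegative linear combination of the $\varphi_j$.

Type $d$ implies every larger type. It passes to subsets, and also to finite unions: make the union disjoint and extend the functions by zero.

The next proof lets well-separated patches share one nonnegative function, and absorbs the unwanted terms where the distance is large. This device comes from Shitov [13] and Kwan, Sauermann and Zhao [9]. We iterate it on periodic grids and lower the Taylor degree as the grids become finer.

**Proposition 4.1.** *Let $\Gamma$ be a real-analytic map from an open subset of $\mathbb R^d\times\mathbb R^{q-d}$ into a Hilbert space, affine in the last $q-d$ variables. If its derivative is injective at every point of a compact set $\mathcal X$, then $\Gamma(\mathcal X)$ has type $d$.*

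*Proof.* Fix $R$ and $x_0\in\mathcal X$, and put $f_w=\|\Gamma-w\|^2$ for $\|w\|\le R$. It suffices to construct the required functions for the family $f_w$ on some cube $Q$ centred at $x_0$. We can then cover $\mathcal X$ by finitely many such cubes and select one preimage of each $y$. In this proof $|\cdot|$ is the maximum norm on $\mathbb R^q$, and all cubes and grid cells are half-open.

*Step 1: expansions on a cell.* Near $x_0$, analyticity gives $|\partial^\alpha f_w|\le K_0\,\alpha!\,\varrho^{-|\alpha|}$, uniformly in $w$. On a cell $\bar x+\sigma[0,1)^q$ write

$$
f_w(\bar x+\sigma\tau)=\sum_\alpha c_\alpha\tau^\alpha .
$$

If $q\sigma\le\varrho/2$, then

$$
\sum_{|\alpha|>r}|c_\alpha|\le2K_0(q\sigma/\varrho)^{r+1}. \tag{9}
$$

Only monomials of degree at most two in the last $q-d$ variables occur. For $r\ge1$, there are $O(r^d)$ of these with $|\alpha|\le r$.

Call a series *dominated* if $c_0\ge\sum_{\alpha\ne0}|c_\alpha|$. Every truncation of a dominated series is a nonnegative combination of $1$ and the corresponding functions $\tau^\alpha$ and $1-\tau^\alpha$. Indeed, $c_\alpha\tau^\alpha=|c_\alpha|(1-\tau^\alpha)-|c_\alpha|$ when $c_\alpha<0$.

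*Step 2: reduction to a function with a quadratic zero.* For $w=\Gamma(x_0)$, the Hessian of $f_w$ at $x_0$ is positive definite. So there are $\delta>0$, $\kappa\ge1$ and a convex neighbourhood of $x_0$ on which

$$
2\kappa^{-1}|h|^2\le\nabla^2f_w[h,h]\le2\kappa|h|^2\qquad\text{whenever }\|w-\Gamma(x_0)\|\le\delta .
$$

Take the side $h_0$ of $Q$ so small that $qh_0\le\varrho/2$ and that all the preceding bounds hold on the concentric cube of side $3h_0$.

After decreasing $h_0$, the series of $f_w$ on the cell $Q$ is dominated for every $w$ with $\|w-\Gamma(x_0)\|>\delta$. Its constant term is then at least $\delta^2/4$, and (9) bounds the rest by $O(h_0)$. Truncation at degree $N$ handles all these $w$ with $O(N^d)$ functions.

Translate so that $Q=[0,h_0)^q$. For each remaining $w$, let $x^*$ minimize $f_w$ on the closure of $Q$, and write

$$
f_w(x)=f_w(x^*)+\nabla f_w(x^*)(x-x^*)+g(x).
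$$

The affine part is nonnegative on $Q$. It is therefore a nonnegative combination of $1$, $x_i/h_0$ and $1-x_i/h_0$. On the enlarged cube,

$$
\kappa^{-1}|x-x^*|^2\le g(x)\le\kappa|x-x^*|^2,\qquad|\nabla g(x)|\lesssim|x-x^*|, \tag{10}
$$

and $g$ satisfies (9) for $r\ge1$. It remains to approximate $g$.

*Step 3: periodic minorants.* Fix an integer $b\ge2\kappa+3$ and set

$$
h_j=h_0b^{-2j},\qquad\omega_j=h_j/b,\qquad\pi_j=\omega_j^2/(2\kappa).
$$

For $j\ge1$, let $Q_j$ be the union of the cell of the grid $\omega_j\mathbb Z^q$ containing $x^*$ and its $3^q-1$ neighbours. Then $|x-x^*|\le2\omega_j$ on $Q_j$, and $|x-x^*|\ge\omega_j$ off $Q_j$. In particular $Q_{j+1}\subset Q_j$. The translates of $Q_j$ by $h_j\mathbb Z^q$ are disjoint.

Let $g_j$ be the $h_j\mathbb Z^q$-periodic function that equals $g$ on $Q_j$ and $\pi_j$ outside $Q_j+h_j\mathbb Z^q$. By (10),

$$
0\le g_j\le8\kappa^2\pi_j\qquad(j\ge1). \tag{11}
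$$

Put $Q_0=Q$ and $g_0=g$ on $Q$, and let $\Delta_j=g_j-g_{j+1}$. For $j\ge1$ this difference is $h_j\mathbb Z^q$-periodic and vanishes on $Q_{j+1}+h_j\mathbb Z^q$. Likewise $\Delta_0$ vanishes on $Q\cap Q_1$. We claim that

$$
\Delta_j\ge\pi_{j+1}\quad\text{at all other points}. \tag{12}
$$

By periodicity there are three cases.

- If $j\ge1$ and $x\notin Q_j+h_j\mathbb Z^q$, then $g_j(x)=b^4\pi_{j+1}\ge(8\kappa^2+1)\pi_{j+1}$, and (11) applies to $g_{j+1}$.
- If $x\in Q_j$ and $x\notin Q_{j+1}+h_{j+1}\mathbb Z^q$, then $g_j(x)\ge\omega_{j+1}^2/\kappa=2\pi_{j+1}$, while $g_{j+1}(x)=\pi_{j+1}$.
- If $x\in Q_j$ lies in a translate of $Q_{j+1}$ by a nonzero element of $h_{j+1}\mathbb Z^q$, then $|x-x^*|\ge(b-2)\omega_{j+1}$. So $g_j(x)\ge2(b-2)^2\pi_{j+1}\ge(8\kappa^2+1)\pi_{j+1}$, and (11) applies again.

*Step 4: factorization of each difference.* Let $\nu$ be a multiple of $b^3$, and use the grid of mesh $\sigma_j=h_j/\nu$. The sets $Q_j$, $Q_{j+1}$ and their translates above are unions of its cells. On each cell in $Q$, each of $g_j,g_{j+1}$ is either constant or a translate of the restriction of $g$ to a cell within distance $h_j$ of $x^*$.

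By (9) and (10), the nonconstant coefficients of $\Delta_j$ on such a cell have total absolute value

$$
O(h_j\sigma_j+\sigma_j^2)=O(h_j^2/\nu).
$$

Since $\pi_{j+1}=h_j^2/(2\kappa b^6)$, we can fix $\nu$, independently of $j$, $w$ and $N$, so that this total is at most $\pi_{j+1}$. By (12), on every cell the series of $\Delta_j$ is zero or dominated.

For $0\le j<N$, truncate this series at degree

$$
r_j=\lceil2N/(j+1)\rceil .
$$

As $q\sigma_j/\varrho\le2^{-(j+1)}$, the error is $O(4^{-N})$ by (9).

The cells in $Q$ fall into $\nu^q$ classes modulo $h_j\mathbb Z^q$, and cells in one class have the same coefficients. Let $\tau$ be the fractional part of $x/\sigma_j$. The truncated $\Delta_j$ is then a nonnegative combination of the functions

$$
\mathbf 1_{\rm class}(x)\,\tau^\alpha,\qquad\mathbf 1_{\rm class}(x)\,(1-\tau^\alpha),\qquad|\alpha|\le r_j,
$$

with $\alpha$ restricted as in Step 1. These functions do not depend on $w$, and there are $O((N/(j+1))^d)$ of them.

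Finally, $g=\sum_{j<N}\Delta_j+g_N$ on $Q$, and $g_N=O(4^{-N})$ by (11). We have used $O(\Lambda_d(N))$ functions, with total error $O(N4^{-N})=O(2^{-N})$. ∎

Taking $\Gamma$ linear shows that bounded subsets of finite-dimensional spaces have type $0$. This is the logarithmic bound of [1] in fixed dimension.

From now on $d=\min\{n,k\}$. For several constraints we use the usual independence condition.

**(A4)** For every $\xi\in\Xi$, the derivatives with respect to $u_2$ of the constraints active at the equilibrium are linearly independent. Equivalently, the vectors $M_i^\top y_i(\xi)$ with $\|y_i(\xi)\|^2=a_i$ are linearly independent.

**Proposition 4.2.** *Assume (H1), (H2) and (A1). If either $k=1$, or (A2) and (A4) hold, then every set $y_i(\Xi)$ has type $d$.*

*Proof.* *The case $k=1$.* Put $L=M_1M_1^\top$. By (4),

$$
y_1(\xi)=(I+\mu L)^{-1}R_1\xi,\qquad\mu=\mu(\xi)\in[0,\bar\mu],
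$$

for some finite $\bar\mu$. This parametrization may be degenerate, so we first split off a finite-dimensional part.

The algebraic sum $\mathcal N=\sum_{j\ge0}L^jR_1\mathbb R^n$ is a finitely generated $\mathbb R[x]$-module, with $x$ acting as $L$. It is therefore the direct sum of its torsion part and a free module:

$$
\mathcal N=\mathcal T\oplus F\oplus LF\oplus L^2F\oplus\cdots .
$$

Here $\mathcal T$ and $F$ are finite-dimensional, $L\mathcal T\subset\mathcal T$, and $\mathcal N/\mathcal T$ is the module $F[x]$ of polynomials with coefficients in $F$. Choose $r$ such that

$$
R_1\mathbb R^n\subset\mathcal E:=\mathcal T\oplus F\oplus\dots\oplus L^{r-1}F .
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$, and define

$$
\Gamma(\mu,f)=\Pi(I+\mu L)^{-1}L^rf\qquad(f\in F).
$$

The resolvent preserves $\mathcal T$, and for $j<r$,

$$
(I+\mu L)^{-1}L^j=\sum_{i=j}^{r-1}(-\mu)^{i-j}L^i+(-\mu)^{r-j}(I+\mu L)^{-1}L^r .
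$$

Hence every $\Pi y_1(\xi)$ belongs to $\Gamma([0,\bar\mu]\times F)$.

Suppose the derivative of $\Gamma$ at $(\mu,f)$ annihilates $(\dot\mu,\dot f)$. Then

$$
L^r\big[(I+\mu L)\dot f-\dot\mu Lf\big]\in(I+\mu L)^2\mathcal E .
$$

In $F[x]$ this reads

$$
x^r\big[(1+\mu x)\dot f-\dot\mu xf\big]=(1+\mu x)^2e(x),\qquad\deg e<r.
$$

Since $x^r$ and $1+\mu x$ are coprime, $e=0$. It follows that $\dot f=0$ and $\dot\mu f=0$.

Thus $\Gamma(\mu,\cdot)$ is injective, and the derivative of $\Gamma$ is injective wherever $f\ne0$. The set

$$
\mathcal X=\{(\mu,f)\in[0,\bar\mu]\times F:\|\Gamma(\mu,f)\|=1\}
$$

is compact and avoids $f=0$. By Proposition 4.1, $\Gamma(\mathcal X)$ has type $1$.

For $y\in y_1(\Xi)$ and $\|w\|\le R$, put $t=\|\Pi y\|$ and $t'=\|\Pi w\|$. Then

$$
\|y-w\|^2=\|(I-\Pi)(y-w)\|^2+(t-t')^2+tt'\,\big\|\Pi y/t-\Pi w/t'\big\|^2,
$$

where the last term is zero if $tt'=0$. The first two terms are squared distances on bounded finite-dimensional sets, which have type $0$. In the last term $\Pi y/t\in\Gamma(\mathcal X)$, and we multiply the functions for $\Gamma(\mathcal X)$ by $t/\sqrt{a_1}\in[0,1]$. So $y_1(\Xi)$ has type $1$.

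*The case of (A2) and (A4).* For $\mathcal I\subset\{1,\dots,k\}$, let $\mathcal Z_{\mathcal I}$ be the part of $\mathcal Z$ on which $\mu_j=0$ for $j\notin\mathcal I$ and the constraints in $\mathcal I$ are active. These compact sets cover $\mathcal Z$. Regard $\zeta$ as a function of $(\mu_{\mathcal I},\xi)$. On $\mathcal Z_{\mathcal I}$,

$$
\partial_{\mu_j}\big(\Phi(\mu)\xi\big)=-H_\mu^{-1}M_j^\top y_j\qquad(j\in\mathcal I).
$$

These vectors are independent by (A4), so the derivative of $\zeta$ is injective. By (A2), every $S_i$ is injective. The map $S_i\zeta$ is linear in $\xi$, so Proposition 4.1 shows that $y_i(\Xi)$ has type $k$.

Moreover, the Jacobian with respect to $\mu_{\mathcal I}$ of the equations $\|S_j\zeta\|^2=a_j$, $j\in\mathcal I$, is the invertible matrix

$$
\Big(-2\big\langle M_j^\top y_j,H_\mu^{-1}M_{j'}^\top y_{j'}\big\rangle\Big)_{j,j'\in\mathcal I}.
$$

By the analytic implicit function theorem, $\mathcal Z_{\mathcal I}$ is covered by finitely many graphs $\mu=\widetilde\mu(\xi)$ over compact cubes, each analytic near its cube. The maps $\xi\mapsto S_i\zeta(\widetilde\mu(\xi),\xi)$ have injective derivatives. Hence $y_i(\Xi)$ also has type $n$. ∎

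**Proposition 4.3.** *Under (H1), (H2) and (A1), for every $N\ge1$ the set $\widehat v(\Xi)$ lies within $O(2^{-N})$ of a subspace of dimension $O(N^d)$.*

*Proof.* Cover the bounded set of multipliers by finitely many sufficiently small cubes, and truncate the Taylor series of $\Phi$ at degree $N$ on each. Every coefficient has rank at most $n$. This gives dimension $O(N^k)$.

The same truncation gives dimension $O(N^n)$ once $\widehat v(\Xi)$ is covered by finitely many analytic images of compact $n$-dimensional cubes. Under (A4), the graphs in the preceding proof provide such a cover.

In general, enlarge $\Xi$ to a finite union of closed balls on which (A1) holds. Then $\mathcal Z$ is compact and semianalytic, and its fibres over $\xi$ are convex. Selecting the multiplier of least norm gives a bounded subanalytic graph. Its closure is a compact subanalytic subset of $\mathcal Z$ of dimension $n$.

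The uniformization theorem [2, Theorem 0.1] states that a closed subanalytic set is the image of a real-analytic manifold of the same dimension under a proper real-analytic map. Here the manifold is compact, so finitely many charts give the cover. ∎

We now turn a factorization into constraints. The underlying correspondence is due to Yannakakis [14], and the control of errors by a basis of nearly maximal volume follows Rothvoß [12]. As in reduced basis methods [8], the leader combines finitely many sampled equilibria. A small perturbation makes the samples independent, so that their weights become linear functionals of her strategy.

**Proposition 4.4.** *Assume (H1), (H2) and (A1). Let $p\ge1$ be an integer and $0<\eta\le1/p$. Suppose that:*

*(a) $\widehat v(\Xi)$ lies within $\eta$ of a subspace of dimension at most $p$;*

*(b) there are $\varphi_1,\dots,\varphi_p:\Xi\to[0,1]$ and $\lambda_j(\xi')\ge0$ such that*

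$$
\Big|\ell_{\xi'}(\widehat z(\xi))-\sum_j\lambda_j(\xi')\varphi_j(\xi)\Big|\le\eta\qquad(\xi,\xi'\in\Xi).
$$

*Then there is a system $P$ of at most $5p+4n+4$ affine inequalities, strictly feasible for every $\xi\in\Xi$, with $\operatorname{err}(P)\le Kp\eta$. The constant $K$ does not depend on $p$ or $\eta$.*

*Proof.* Discard zero functions and rescale so that $\sup\varphi_j=1$. By (b), the $\lambda_j$ are then uniformly bounded. Let $\Pi$ project orthogonally onto the subspace in (a), and put

$$
\Psi(\xi)=\big(1,\ \xi,\ \Pi\widehat v(\xi),\ (\varphi_j(\xi))_j\big).
$$

The bounded set $\Psi(\Xi)$ spans a space of dimension $r\le1+n+2p$. Choose $\xi_1,\dots,\xi_r\in\Xi$ for which $|\det(\Psi(\xi_1),\dots,\Psi(\xi_r))|$, computed in that space, is at least half its supremum. Cramer's rule gives

$$
\Psi(\xi)=\sum_i\bar c_i(\xi)\Psi(\xi_i),\qquad|\bar c_i(\xi)|\le2. \tag{13}
$$

Since $\mathcal V$ is infinite-dimensional, there are orthonormal vectors $e_1,\dots,e_r$ orthogonal to all $\widehat v(\xi_i)$. The vectors $w_i=\widehat v(\xi_i)+\eta e_i$ are independent. Let $c_1,\dots,c_r$ be the coordinates, in the basis $(w_i)$, of the orthogonal projection of $v$ onto their span. These are bounded linear functionals of $v$.

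Let $P$ be the system

$$
|c_i|\le3,\qquad\Big|\sum_ic_i-1\Big|\le\eta,\qquad\Big|\sum_ic_i\xi_i-\xi\Big|_\infty\le\eta,\qquad\sum_ic_i\varphi_j(\xi_i)\ge-\eta, \tag{14}
$$

with the first condition imposed for every $i$ and the last for every $j$. It has at most $2r+2+2n+p\le5p+4n+4$ inequalities. By Section 2, each can be written in the form (2).

By (13), the point $\bar v=\sum_i\bar c_i(\xi)w_i$ satisfies (14) strictly. Also

$$
\bar v-\widehat v(\xi)=(I-\Pi)\Big(\sum_i\bar c_i(\xi)\widehat v(\xi_i)-\widehat v(\xi)\Big)+\eta\sum_i\bar c_i(\xi)e_i
$$

has norm at most $(4r+1)\eta$. Since $\|v^P\|\le\|\bar v\|$,

$$
\|v^P\|^2-\|\widehat v\|^2\le Kp\eta. \tag{15}
$$

By minimality, $v^P$ lies in the span of the $w_i$. So $v^P=\sum_ic_iw_i$ with $(c_i)$ satisfying (14), and

$$
(\xi,v^P)=\sum_ic_i\widehat z(\xi_i)+O(p\eta),\qquad\sum_ic_i=1+O(\eta).
$$

Using (b) and the last condition in (14), we get

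$$
\ell_\xi(\xi,v^P)=\sum_ic_i\ell_\xi(\widehat z(\xi_i))+O(p\eta)=\sum_j\lambda_j(\xi)\sum_ic_i\varphi_j(\xi_i)+O(p\eta)\ge-Kp\eta .
$$

By (5), the left side equals $\|v^P\|^2-\|\widehat v\|^2-\|v^P-\widehat v\|^2$. Together with (15) and (3), this proves the error bound. ∎

We can now state the main result.

**Theorem 4.1.** *Assume (H1), (H2) and (A1), and let $d=\min\{n,k\}$.*

*(i) If $d\ge2$ and (A2), (A4) hold, then $l(\varepsilon)\lesssim\log^d(1/\varepsilon)$.*

*(ii) If $k=1$, or if $n=1$ and (A2), (A4) hold, then $l(\varepsilon)\lesssim\log(1/\varepsilon)\log\log(1/\varepsilon)$.*

*(iii) In every case, $l(\varepsilon)\lesssim\log^{d+1}(1/\varepsilon)$.*

*These bounds are achieved by systems of inequalities that are strictly feasible for every $\xi\in\Xi$.*

*Proof.* Take $N=\lceil2\log_2(1/\varepsilon)\rceil$.

In cases (i) and (ii), compose the functions given by Proposition 4.2 with the maps $y_i$, and add the $k$ functions $1-\|y_i(\xi)\|^2/a_i$. By (6), Proposition 2.1 and Proposition 4.3, the hypotheses of Proposition 4.4 hold with $p=O(\Lambda_d(N))$ and $\eta=O(2^{-N})$.

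For (iii), Proposition 4.3 places each $y_i(\Xi)$ within $O(2^{-N})$ of a subspace of dimension $O(N^d)$. Choose an orthonormal basis of that subspace. Up to $O(4^{-N})$, the quantity $\|y_i(\xi)-y_i(\xi')\|^2$ is a sum of $O(N^d)$ squared differences of coordinates. All coordinates lie in $[-\sqrt{a_i},\sqrt{a_i}]$, which has type $0$. Adding the same $k$ functions, we can apply Proposition 4.4 with $p=O(N^{d+1})$ and $\eta=O(N^d2^{-N})$.

In each case $Kp\eta\le\varepsilon$ for small $\varepsilon$. ∎

**Remark 4.1.** The system (14) satisfies the Slater condition of [7]. The approximating game thus falls within the feedback theory developed there whenever the Riccati hypothesis of [7] holds. Our proofs do not use that hypothesis.

**Remark 4.2.** Theorem 4.1 counts constraints and does not bound the time needed to compute them. The system (14) uses exact equilibria at the sample points. Its equilibrium may violate the quadratic constraints by $O(\sqrt\varepsilon)$.

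## 5 Examples

In this section we show that Theorem 4.1(i) and the logarithmic lower bound of Theorem 3.1 both have the best possible order.

Fix $n,k\ge1$, and take $m=n$ and $[s,T]=[0,2]$. Consider

$$
dX=\mathbf 1_{(1,2]}(t)(u_1+u_2)\,dt,\qquad J_i=\mathbb E\Big[\int_0^2|u_i|^2dt+|X(2)|^2\Big].
$$

Let $\theta=(\theta_1,\dots,\theta_d)$ be $\mathcal F_1$-measurable with values in $[1,2]^d$. In this section $X_i$ and $\xi_i$ denote coordinates. For $i\le d$ impose

$$
\Theta_i=\mathbb E\Big[\int_0^1\big(|X|^2+X_i^2+|u_2|^2\big)dt+\theta_i\int_1^2|u_2|^2dt\Big]\le1 .
$$

For $d<i\le k$, put $\Theta_i=\Theta_1$ and $a_i=2$; these constraints are never active. Let

$$
\Xi=\{\xi:\ |\xi|^2+\xi_i^2\le0.99\ \text{ for all }i\le d\}.
$$

Since $X=\xi$ on $[0,1]$, conditions (H1), (H2), (A1) and (A2) hold.

The follower's response is characterized by $u_1^*(t)=-\mathbf 1_{(1,2]}(t)\,\mathbb E[X^*(2)|\mathcal F_t]$. With $\bar u=\mathbb E[\int_1^2u_2\,dt\,|\mathcal F_1]$, this gives $\mathbb E[X^*(2)|\mathcal F_1]=(\xi+\bar u)/2$. For $\mu\in[0,\infty)^d$, Jensen's inequality yields

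$$
J+\sum_{i\le d}\mu_i\Theta_i\ge\sum_{i\le d}\mu_i(|\xi|^2+\xi_i^2)+\mathbb E\Big[(1+\mu\cdot\theta)|\bar u|^2+\tfrac14|\xi+\bar u|^2\Big],
$$

with equality when $u_2=\mathbf 1_{(1,2]}\bar u$. So the Lagrangian is minimized by

$$
u_2=-\mathbf 1_{(1,2]}f_\mu\,\xi,\qquad f_\mu=(5+4\mu\cdot\theta)^{-1}. \tag{16}
$$

**Example 5.1.** Let $\theta$ be uniformly distributed on $[1,2]^d$, constructed from $d$ increments of $W$ on $[0,1]$. We show that (A3) and (A4) hold and that

$$
l(\varepsilon)\gtrsim\log^d(1/\varepsilon). \tag{17}
$$

If a constraint is active, then $\xi\ne0$. By (16), the gradients $2\theta_i\widehat u_2$, $i\le d$, are then independent. This proves (A4).

*All small multipliers occur.* Put $\chi_i=\mathbb E[\theta_if_\mu^2]$ and $\chi=\sum_{i\le d}\chi_i$. At $\mu=0$ every $\chi_i$ equals $3/50$. Choose $\mu_0>0$ so small that on $[0,\mu_0]^d$ we have $1/20\le\chi_i\le3/50$ and $1+\chi-d\chi_i>0$. Define

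$$
\xi_i(\mu)=\Big(\frac{1+\chi-d\chi_i}{1+d+\chi}\Big)^{1/2}\quad(i\le d),\qquad\xi_i(\mu)=0\quad(i>d).
$$

Then

$$
|\xi|^2=\frac d{1+d+\chi}>\frac25,\qquad|\xi|^2+\xi_i^2+|\xi|^2\chi_i=1\quad(i\le d).
$$

Hence $\xi(\mu)$ is interior to $\Xi$, and (16) makes the first $d$ constraints active. So (16) is the leader's equilibrium strategy at $\xi(\mu)$. For $\mu\ne0$ it differs from her unconstrained optimum, which proves (A3).

*Reduction to a dimension count.* Let $P$ have size $l$ and error at most $\varepsilon$. The point $v^P(\xi)$ lies in the span of the $l$ constraint gradients. So all the strategies $u_2^P$ lie in one subspace of dimension at most $l+n$.

The coordinates of $\int_1^2u\,dt$, for $u$ in this subspace, span a space $\mathcal E\subset L^2(\Omega)$ of dimension at most $n(l+n)$. Let $\Pi$ project orthogonally onto $\mathcal E^\perp$. At $\xi=\xi(\mu)$ we have $f_\mu=-|\xi|^{-2}\langle\xi,\int_1^2\widehat u_2\,dt\rangle$, and therefore

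$$
\|\Pi f_\mu\|\le2\sqrt\varepsilon\qquad(\mu\in[0,\mu_0]^d). \tag{18}
$$

Expansion in products of Legendre polynomials gives a constant $K_d\ge1$ with the following property. For a polynomial in $d$ variables of degree at most $N\ge1$, the sum of the absolute values of its coefficients is at most $K_d^N$ times its $L^2$ norm on $[0,1]^d$. The same holds with $[1,2]^d$.

Put $t=4\mu_0/5$, and decrease $\mu_0$ so that $2dt\le1/(2K_d)$. Let $N$ be the largest integer with $\sqrt\varepsilon\le(2K_d)^{-N}$. For $x\in[0,1]^d$,

$$
f_{\mu_0x}=\frac15\sum_\alpha(-t)^{|\alpha|}\frac{|\alpha|!}{\alpha!}\,\theta^\alpha x^\alpha ,
$$

and the terms of degree above $N$ contribute at most $(2K_d)^{-N}$.

By (18), the image under $\Pi$ of the truncated series has norm at most $3(2K_d)^{-N}$ for every $x\in[0,1]^d$. Apply the coefficient bound to its scalar products with unit vectors. This gives

$$
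\|\Pi\theta^\alpha\|\le15\,t^{-|\alpha|}2^{-N}\qquad(|\alpha|\le N).
$$

For a polynomial $h$ of degree at most $r$, where $1\le r\le N$, the coefficient bound on $[1,2]^d$ now gives

$$
\|\Pi h(\theta)\|\le15\,(K_d/t)^r\,2^{-N}\,\|h(\theta)\| .
$$

The factor is less than $1$ when $r=\lfloor cN\rfloor$ with $c$ small and $N$ large. Then $I-\Pi$ maps these polynomials injectively into $\mathcal E$, so

$$
n(l+n)\ge\binom{r+d}{d}.
$$

Since $r\asymp\log(1/\varepsilon)$, this proves (17). Combining it with Theorems 3.1 and 4.1, for all $n,k\ge2$ this game satisfies

$$
l(\varepsilon)\asymp\log^{\min\{n,k\}}(1/\varepsilon),\qquad l_{\rm out}(\varepsilon)\asymp\varepsilon^{-n/2}.
$$

**Example 5.2.** Let $\theta_i=1$ for all $i$. At the interior point $\xi=(\sqrt{0.493},0,\dots,0)$, the unconstrained equilibrium has $\Theta_1=2.04\times0.493>1$. So (A3) holds.

By (16), all equilibria lie in a finite-dimensional space. Every $y_i(\Xi)$ therefore has type $0$, and Proposition 4.4 applies with $p=O(N)$ and $\eta=O(2^{-N})$. Together with Theorem 3.1, this gives

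$$
l(\varepsilon)\asymp\log(1/\varepsilon),\qquad l_{\rm out}(\varepsilon)\asymp\varepsilon^{-n/2}.
$$

## 6 Conclusions

We have counted the affine constraints needed to replace $k$ convex quadratic constraints in an LQ-SSDG. Among games satisfying (H1), (H2) and (A1)–(A4) with $n,k\ge2$, the worst-case order is exactly $\log^{\min\{n,k\}}(1/\varepsilon)$. Outer approximations need order $\varepsilon^{-n/2}$ in every such game. Affine constraints are thus far more efficient than the tangent construction suggests, provided they may exclude strategies that are feasible but never optimal.

Two gaps remain. For $\min\{n,k\}=1$, the bound of Theorem 4.1(ii) exceeds our lower bound by the factor $\log\log(1/\varepsilon)$. For $k\ge2$ without (A2) and (A4), we only locate the worst-case order between $\log^d(1/\varepsilon)$ and $\log^{d+1}(1/\varepsilon)$.
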